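# THRESHOLDS FOR THE LOCAL CONVERGENCE RATE OF A NONMONOTONE FILTER SQP METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gould, Loh, and Robinson [*SIAM J. Optim.*, 25 (2015), pp. 1885–1911] proved that their nonmonotone filter method converges superlinearly when the final penalty parameter $\bar\sigma$ exceeds the multiplier norm $Y=\|y_*\|_\infty$. We determine how far this hypothesis can be relaxed. We assume that the iterates converge to a nondegenerate minimizer and that the model Hessians are bounded and uniformly positive definite. Let $\kappa$ bound the factor by which these matrices underestimate the reduced Hessian. We give an explicit quantity $\Psi$, depending on $\bar\sigma$, $Y$, and $\kappa$, such that convergence is R-superlinear whenever $\Psi<1$. Whenever $\Psi>1$, there are a polynomial problem and admissible model Hessians for which convergence is only linear, under a condition on the line search constants that the published values satisfy. Convergence is always at least R-linear if $\kappa<2$. It can be arbitrarily slow along a subsequence if $\Psi>1$, $\kappa\ge2+\gamma_f$, and $Y\ge\gamma_v$, where $\gamma_f$ and $\gamma_v$ are the Armijo and switching constants. The examples allow any fixed number of nonmonotone steps. They also refute the published claim that $\bar\sigma\ge Y$ holds automatically.

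**Key words.** filter, watchdog, Maratos effect, penalty parameter, sequential quadratic programming, lower bound

**AMS subject classifications.** 49M15, 65K05, 90C30, 90C55

## 1. Introduction.

This paper concerns the rate at which the filter sequential quadratic programming (SQP) method of Gould, Loh, and Robinson [5, 6] approaches a solution of

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad c(x)\ge0,\tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are of class $C^2$. Filters were introduced so that step acceptance would not depend on a penalty parameter [4]. The method of [5, 6] keeps such a parameter in a supporting role, for a penalty mode that takes the place of feasibility restoration. To counter the Maratos effect [8], it tries several full Newton steps before backtracking, following the watchdog technique [2].

The local convergence theorem [6, Theorem 4.7] assumes that the final penalty parameter satisfies $\bar\sigma>Y:=\|y_*\|_\infty$. This looks harmless, because [6, Lemma 4.2] asserts that $\bar\sigma\ge Y$ always holds. That lemma is false, and without the assumption even linear convergence can be lost.

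Let $\kappa$ be an asymptotic upper bound on the ratio of true curvature to model curvature on the tangent space. With $\gamma_v$, $\gamma_f$, $\gamma_\phi$, and $\xi$ denoting constants of the method, set

$$\theta:=\min\left\{\frac{\max\{Y-\bar\sigma,0\}}{Y+\gamma_v},\ \frac12\right\},\qquad \Psi(\theta):=2\kappa\theta+\gamma_\phi(1-\theta)^2.\tag{1.2}$$

We prove the following for runs that converge to a nondegenerate minimizer and use bounded, uniformly positive-definite model Hessians.

| Condition | Conclusion | Theorem |
|---|---|---|
| $\bar\sigma\ge Y$ or $\kappa<1-\gamma_\phi/4$ | always Q-superlinear | 3.6(i) |
| $\Psi(\theta)<1$ | always R-superlinear | 3.6(ii) |
| $\kappa<2$ | always at least R-linear | 3.6(iii) |
| $\Psi(\theta)>1$, $\gamma_\phi\le\min\{\gamma_f,1-\xi\}$ | can be only linear | 4.2 |
| $\Psi(\theta)>1$, $\kappa\ge2+\gamma_f$, $Y\ge\gamma_v$ | can be sublinear, and arbitrarily slow along a subsequence | 4.3 |

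In [6], $\gamma_f=\gamma_\phi=10^{-4}$, $\gamma_v=10^{-3}$, and $\xi=1/2$. For $\kappa\ge1$, the critical penalty parameter is therefore approximately $(1-\frac1{2\kappa})Y$.

The lower bounds in the table choose the model Hessians adversarially. Section 5 adds two planar examples with standard matrices and the published parameters. In the first, the exact Hessian gives linear convergence. In the second, a linear function is minimized over a disk, and the solution repels an open set of starting points.

We close this introduction with related work. The classical watchdog analysis [2] (see also [3]) and the analysis of predictor and accelerator steps by Gould and Robinson [7] work with an exact penalty function. Among filter methods, superlinear convergence has been obtained by Wächter and Biegler [13] with second-order corrections and a nonlinear switching condition, by Ulbrich [12] with the Lagrangian in the filter, and by Shen, Leyffer, and Fletcher [11] with a second filter. These three methods use restoration. Berahas, Bollapragada, and Shi [1] instead add curvature terms to the Armijo condition.

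In the classical examples [8, 10], a Newton step is rejected because of a second-order error, which a further step removes. In our examples the solution itself would be rejected, so further Newton steps do not help. We know of no earlier threshold of the form (1.2), and of no earlier counterexample to [6, Lemma 4.2].

**1.1. Notation and preliminaries.** We write $g=\nabla f$, $J$ for the Jacobian of $c$, $L(x,y)=f(x)-c(x)^Ty$, and $H(x,y)=\nabla^2_{xx}L(x,y)$. The violation and the penalty function are

$$v(x)=\|\max\{-c(x),0\}\|_1,\qquad \phi(x;\sigma)=f(x)+\sigma v(x).$$

Unlabeled norms are Euclidean. We omit the argument $x$ and the iteration index when they are clear. For a limit $x_*$, we set $f_*=f(x_*)$ and $e_k=\|x_k-x_*\|$. Convergence is R-linear if $\limsup e_k^{1/k}<1$, and R-superlinear if $e_k^{1/k}\to0$.

## 2. The nonmonotone filter SQP method.

We restate [6, Algorithm 1] in the form that it takes near a nondegenerate solution. Its constants satisfy $\beta,\gamma,\gamma_v,\gamma_f,\gamma_\phi,\eta_v,\eta_\sigma,\xi\in(0,1)$ and $\sigma_{\rm inc},\delta_{\min},\delta_a>0$. The parameter *max_fails* is denoted by $M$. Throughout, $M\ge1$ is fixed but arbitrary.

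**2.1. Search direction computation.** Suppose that $c+Js\ge0$ has a solution with $\|s\|_\infty\le\delta_{\min}$. The steering step of [6] then has no effect. The search direction is the *predictor*

$$s=\operatorname{argmin}\{g^Ts+\tfrac12s^TBs:\ c+Js\ge0\},\tag{2.1}$$

where $B\succ0$ is the model Hessian. Let $y^p$ be its multiplier, and let $H=H(x,y^p)$.

The *accelerator* $s^a$ minimizes $g^Ts^a+\frac12(s^a)^THs^a$ subject to $\|s^a-s\|\le\delta_a$, with the constraints active in (2.1) held as equalities. In the present situation, the method stops only if $x$ is a KKT point.

Put $\Delta\ell^f=-g^Ts$ and $\Delta\ell^\phi=\Delta\ell^f+\sigma v$. The penalty parameter is left unchanged exactly when

$$\Delta\ell^\phi\ge\eta_\sigma\sigma v\tag{2.2}$$

and

$$\Delta\ell^\phi\ge\tfrac12s^TBs.\tag{2.3}$$

If (2.2) fails, $\sigma$ becomes $\max\{\sigma+\sigma_{\rm inc},-\Delta\ell^f/((1-\eta_\sigma)v)\}$. If (2.3) fails at the end of the iteration, $\sigma$ grows by $\sigma_{\rm inc}$. These are rules (2.8) and (2.23) of [6] when the search direction equals the predictor.

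Finally, define

$$\rho^f=\min\Big\{\Delta\ell^f,\ \max_{0\le\alpha\le1}\big(\alpha\Delta\ell^f-\tfrac12\alpha^2s^THs\big)\Big\},$$

and define $\rho^\phi$ in the same way with $\Delta\ell^\phi$ in place of $\Delta\ell^f$.

**2.2. Step acceptance.** We call the successful iterates of [6], including $x_0$, *anchors*. A trial point $w$ with step length $\alpha$ is compared with the latest anchor $x$ through the conditions

$$\Delta\ell^f\ge\gamma_vv(x),\tag{2.4}$$

$$f(w)\le f(x)-\gamma_f\alpha\rho^f,\tag{2.5}$$

$$\phi(w;\sigma')\le\phi(x;\sigma)-\gamma_\phi\alpha\rho^\phi.\tag{2.6}$$

Here $\Delta\ell^f$, $\rho^f$, $\rho^\phi$, and $\sigma$ belong to the anchor, while $\sigma'\ge\sigma$ is the current penalty parameter.

The filter, initially empty, consists of pairs $(v_i,f_i)$ from earlier anchors. A point is acceptable if it is acceptable to every entry. All we use of [6, Definition 2.1] is that $w$ is acceptable to $(v_i,f_i)$ whenever

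$$v(w)\le\beta v_i\quad\text{or}\quad f(w)\le f_i-v_i.\tag{2.7}$$

The method starts in *filter mode*, where a trial is accepted in three cases.

- It is a *v-pair* if (2.4) fails and $w$ is acceptable to the filter and to $(v(x),f(x))$.
- It is an *o-pair* if (2.4) and (2.5) hold and $w$ is acceptable to the filter.
- Failing these, it is a *b-pair* if $v(w)<v(x)$ and (2.6) holds.

After a v- or b-pair, $(v(x),f(x))$ enters the filter. A b-pair also starts *penalty mode*, in which (2.6) is the only test and the filter is not updated. Filter mode resumes once an accepted point is acceptable to the filter.

Every filter entry has $v_i>0$, because at a feasible anchor (2.4) holds and $v$ cannot decrease.

**2.3. The cycles of the algorithm.** A *cycle* leads from one anchor to the next. The method first takes up to $M+1$ consecutive full accelerator steps and tests each new point with $\alpha=1$. If one is accepted, it becomes the next anchor, and we say that the cycle *succeeds*.

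Otherwise the cycle *fails*. The anchor and its data, including its penalty parameter, are restored. For $\alpha=1,\xi,\xi^2,\dots$, the method then tests $x+\alpha s^a$ and $x+\alpha s$, in this order, until a point is accepted. During this search, b-pairs are considered only along $s$. A cycle occupies at most $M+2$ iterations.

## 3. Local convergence.

We retain Assumptions 3.3 and 4.1 of [6] and assume nothing about the penalty parameter.

*Assumption* 3.1. The method generates an infinite sequence that converges to a KKT point $x_*$ with multiplier $y_*$ and active set $\mathcal A$. The Jacobian $J_*$ of the active constraints has full row rank, $y:=[y_*]_{\mathcal A}>0$, and $H_*:=H(x_*,y_*)$ is positive definite on the null space of $J_*$.

*Assumption* 3.2. The eigenvalues of all $B_k$ lie in one compact subinterval of $(0,\infty)$.

Let the columns of $Z$ be a basis of that null space with $Z^TH_*Z=I$. Put $K_k=(Z^TB_kZ)^{-1}$, and let $\kappa$ be any number such that

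$$\kappa\ge\limsup_{k\to\infty}\|K_k\|=\limsup_{k\to\infty}\ \max_{J_*s=0,\ s\ne0}\frac{s^TH_*s}{s^TB_ks}.$$

The right side is taken to be zero if the null space is trivial. At a point $x$ near $x_*$, with model Hessian $B$, define

$$d=x-x_*,\quad e=\|d\|,\quad a=[c(x)]_{\mathcal A},\quad t=Z^TH_*d,\quad\mu=e^2+\|a\|_1,$$

$$Q=\|t\|^2,\quad P=t^TKt,\quad R=\|Kt\|^2,\quad D=-y^Ta,\quad E=D-\sigma v,$$

$$\Pi(X)=\max_{0\le\alpha\le1}\{\alpha(P-X)-\tfrac12\alpha^2R\}.$$

The linear map $d\mapsto(t,J_*d)$ is invertible, and $J_*d=a+O(e^2)$. Hence $e=O(\|t\|+\|a\|)$. All order estimates below are uniform over the matrices allowed by Assumption 3.2.

The first lemma is standard (compare [7, 9]). It and Lemma 3.2 hold at every point near $x_*$, whether or not that point belongs to a convergent run.

**Lemma 3.1.** *For $x$ near $x_*$, section 2.1 applies, the active set of (2.1) is $\mathcal A$, and*

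$$s=O(e),\qquad y^p-y_*=O(e),\qquad d+s^a=o(e).$$

*If the second derivatives of $f$ and $c$ are Lipschitz continuous near $x_*$, then $d+s^a=O(e^2)$.*

*Proof.* Consider the system

$$Bs-J_{\mathcal A}^T([y^p]_{\mathcal A}-y)=-\nabla_xL(x,y_*),\qquad J_{\mathcal A}s=-a.\tag{3.1}$$

Its matrix has a uniformly bounded inverse, and its right side is $O(e)$. For small $e$, its solution therefore has positive multipliers, satisfies the other linearized constraints strictly, and has $\|s\|_\infty\le\delta_{\min}$. It thus solves (2.1).

The matrix $H=H_*+o(1)$ is positive definite on the null space of $J_{\mathcal A}$. Hence $s^a$ solves (3.1) with $H$ in place of $B$, and its trust region is inactive. The right side of that system is $(-Hd+o(e),-J_{\mathcal A}d+O(e^2))$, which gives $d+s^a=o(e)$. In the Lipschitz case, $o(e)$ improves to $O(e^2)$. ∎

We next express the acceptance tests through the quantities defined above.

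**Lemma 3.2.** *As $x\to x_*$, we have $s=-ZKt+O(\|a\|)+o(e)$. Moreover, up to errors $o(\mu)$,*

$$f-f_*=\tfrac12Q-D,\qquad\phi-f_*=\tfrac12Q-E,\qquad s^TBs=P,\qquad s^THs=R,$$

$$\Delta\ell^f=P-D,\qquad\Delta\ell^\phi=P-E,\qquad\rho^f\le\Pi(D),\qquad\rho^\phi\le\Pi(E).$$

*The last two relations are equalities, up to $o(\mu)$, if $\Delta\ell^f\ge0$.*

*Proof.* We have $d=Zt+O(\|a\|+e^2)$ and $L(x,y_*)=f_*+\frac12d^TH_*d+o(e^2)$. This gives the formulas for $f$ and $\phi$.

By (3.1), $Z^TBs=-t+o(e)$ and $J_*s=O(\|a\|+e^2)$. This gives the formula for $s$, and hence those for the two quadratic forms. Optimality in (2.1) yields

$$\Delta\ell^f=s^TBs+c^Ty^p.\tag{3.2}$$

The remaining claims follow from the definitions and the inequality $\Pi(X)\le\max\{P-X,0\}$. ∎

The penalty parameter may rise and then be restored within a failed cycle. We therefore define its final value on the anchors.

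**Lemma 3.3.** *Under Assumptions 3.1 and 3.2, the penalty parameters are bounded. There is $\bar\sigma>0$ such that, at all sufficiently late anchors, $\sigma=\bar\sigma$ and both (2.2) and (2.3) hold.*

*Proof.* By (3.2), eventually $\Delta\ell^\phi\ge s^TBs+(\sigma-Y-1)v$. No increase therefore occurs when $\sigma\ge(Y+1)/(1-\eta_\sigma)$. An increase from below this level cannot overshoot it by more than $2\sigma_{\rm inc}$. The values at the start of successive cycles are nondecreasing, and each change is at least $\sigma_{\rm inc}$. They are thus eventually constant, and both tests then hold at the anchors. ∎

The next result shows that a filter entry cannot block a much more accurate point. Its use below follows an idea of Wächter and Biegler [13].

**Lemma 3.4.** *Under Assumption 3.1, there is $\epsilon_0>0$ with the following property. If $x_i$ is an anchor with $v_i>0$ and*

$$v(w)+|f(w)-f_*|\le\epsilon_0e_i^2,$$

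*then $w$ is acceptable to $(v_i,f_i)$.*

*Proof.* We have $y^Ta\ge\sum_jy_j|a_j|-2Yv$. By Lemma 3.2, there is $c_1>0$ such that $f_i-f_*\ge2c_1e_i^2-2Yv_i$ for all large $i$.

If $(2Y+1)v_i\ge c_1e_i^2$, the first inequality in (2.7) holds for small $\epsilon_0$. Otherwise $f_i-v_i\ge f_*+c_1e_i^2$, and the second holds. The finitely many remaining anchors are covered by requiring $\epsilon_0e_i^2\le\beta v_i$ for each of them. ∎

We can now identify when cycles can fail.

**Lemma 3.5.** *Let Assumptions 3.1 and 3.2 hold, and let $C>0$. Suppose that $\mathcal T$ is an infinite set of anchors whose cycles fail, each of which satisfies $e\le Ce_i$ for every entry of its current filter. Then*

(i) *$\bar\sigma<Y$ and $\Psi(1/2)\ge1$;*

(ii) *$\Psi(\theta)\ge1$ if infinitely many anchors in $\mathcal T$ are in filter mode;*

(iii) *$v/\mu$ and $e^2/\mu$ have positive lower limits on $\mathcal T$.*

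*Proof.* Let $w$ be the second trial point of the cycle, which exists because $M\ge1$. The step leading to $w$ has length $o(e)$ and satisfies the active linearized constraints as equalities. Hence

$$v(w)+|f(w)-f_*|=o(e^2).\tag{3.3}$$

From any infinite subset of $\mathcal T$, extract a subsequence with a fixed mode along which $(Q,P,R,D,E,v,a)/\mu$ converges. For the rest of the proof, these seven letters denote the limits, and $\Pi$ is formed from them.

We record two facts. First, $Q+\|a\|_1>0$. Since $v=0$ means $a\ge0$, and since $y>0$, it follows that

$$Q=D=v=0\ \text{ is impossible.}\tag{3.4}$$

Second, $Q-2\alpha P+\alpha^2R\ge0$ for all $\alpha$, so $\Pi(X)\le\frac12Q-X$ when $X\le0$. For any $\gamma'\in(0,1)$, therefore,

$$X\le0\ \text{ and }\ \tfrac12Q-X\le\gamma'\Pi(X)\quad\Longrightarrow\quad Q=X=0.\tag{3.5}$$

We claim that $w$ eventually violates (2.6). In penalty mode this is immediate. In filter mode, (3.3) and Lemma 3.4 show that $w$ is acceptable to the filter, and also to the anchor if the latter is infeasible. Since $w$ is rejected, (2.4) holds and (2.5) fails. Thus

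$$P-D\ge\gamma_vv,\qquad\tfrac12Q-D\le\gamma_f\Pi(D).\tag{3.6}$$

If $v=0$, then $D\le0$, and (3.5) contradicts (3.4). So $v>0$, and (3.3) gives $v(w)<v(x)$ eventually. Since $w$ does not give a b-pair, the claim follows.

In either mode we obtain

$$\tfrac12Q-E\le\gamma_\phi\Pi(E).\tag{3.7}$$

Suppose that $E\le0$. Then (3.5) gives $Q=E=0$, and so $P=0$. The limit of (2.2) is $P-E\ge\eta_\sigma\bar\sigma v$, which forces $v=0$ and then $D=0$. This contradicts (3.4). Therefore

$$0<E\le(Y-\bar\sigma)v.$$

The limit of (2.3) gives $P\ge2E>0$, and hence $Q>0$. This proves (iii) and the inequality $\bar\sigma<Y$.

Set $\tau=E/P\in(0,\frac12]$. Since $P^2\le QR$,

$$\Pi(E)\le\frac{(P-E)^2}{2R}\le\tfrac12(1-\tau)^2Q.$$

Together with (3.7) and $E\le\tau\kappa Q$, this gives $\Psi(\tau)\ge1$. The function $\Psi$ is convex and $\Psi(0)<1$, so $\Psi\ge1$ on $[\tau,\infty)$. This proves (i).

In filter mode, (3.6) also gives

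$$P\ge E+(\bar\sigma+\gamma_v)v\ge E\,\frac{Y+\gamma_v}{Y-\bar\sigma}.$$

Thus $\tau\le\theta$, which proves (ii). ∎

The upper bounds now follow.

**Theorem 3.6.** *Let Assumptions 3.1 and 3.2 hold, let $M\ge1$, and define $\theta$ and $\Psi$ by (1.2).*

(i) *If $\bar\sigma\ge Y$ or $\kappa<1-\gamma_\phi/4$, then $x_{k+1}=x_k+s_k^a$ for all large $k$, and convergence is Q-superlinear. It is Q-quadratic if the second derivatives are Lipschitz continuous near $x_*$.*

(ii) *If $\Psi(\theta)<1$, then eventually no two consecutive cycles fail, and convergence is R-superlinear.*

(iii) *If $\kappa<2$, then convergence is at least R-linear.*

*Proof.* Call an anchor *leading* if $e\le e_i$ for every entry of its filter. Penalty mode cannot last forever, because the filter would then be fixed while $v\to0$. There are thus infinitely many filter-mode anchors, and only these generate entries. Since their errors tend to zero, infinitely many of them are leading. By Lemma 3.1, a successful cycle from a late leading anchor produces another leading anchor.

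(i) Note that $\Psi(1/2)=\kappa+\gamma_\phi/4$. By Lemma 3.5(i), every cycle from a sufficiently late leading anchor succeeds. Hence all late cycles succeed, and Lemma 3.1 gives the rates.

(ii) By Lemma 3.5(ii), late leading anchors in filter mode have successful cycles. Start from one of them, and consider the first later cycle that fails, if there is one. Its anchor $x$ is leading and is therefore in penalty mode. If $e'$ is the error of the preceding anchor, then $e=o(e')$, and every filter entry has $e_i\ge e'$.

Lemma 3.5(iii) gives $a=O(e^2)$. The point $w$ accepted by backtracking therefore satisfies

$$\|w-x_*\|=O(e),\qquad v(w)+|f(w)-f_*|=O(e^2)=o(e'^2).$$

By Lemma 3.4, $w$ is a leading anchor in filter mode, and the argument repeats.

Any two consecutive late cycles thus reduce the error by a factor $o(1)$ within $2M+4$ iterations. The errors inside a cycle do not exceed that of its anchor. Hence $e_k^{1/k}\to0$.

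(iii) Let $\hat s$ be $s$ or $s^a$, and let $\hat K$ be $K$ or $I$, respectively. Eventually the spectrum of $\hat K$ lies in $[\chi,2-\chi]$ for a fixed $\chi\in(0,1]$. For $d_+=d+\alpha\hat s$ with $0<\alpha\le1$, Lemmas 3.1 and 3.2 give

$$t_+=(I-\alpha\hat K)t+\alpha\big(O(\|J_*d\|)+o(e)\big),\qquad J_*d_+=(1-\alpha)J_*d+O(\alpha e^2).$$

We have $\|I-\alpha\hat K\|\le1-\alpha\chi$. For a large fixed $\Gamma$, the norm $\|d\|_\Gamma=\|t\|+\Gamma\|J_*d\|$ therefore eventually satisfies

$$\|d_+\|_\Gamma\le(1-\alpha\chi/4)\|d\|_\Gamma.\tag{3.8}$$

In particular, there is $C$ such that all late anchors satisfy $e\le Ce_i$ for every filter entry.

By Lemma 3.5(iii) and (2.2), late anchors with failed cycles have $v\ge c_2e^2$ and $\Delta\ell^\phi\ge c_2e^2$ for some $c_2>0$. Taylor's theorem gives

$$v(x+\alpha s)\le(1-\alpha)v+O(\alpha^2e^2),\qquad\phi(x+\alpha s;\bar\sigma)\le\phi(x;\bar\sigma)-\alpha\Delta\ell^\phi+O(\alpha^2e^2).$$

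Since $\rho^\phi\le\Delta\ell^\phi$, every $\alpha$ below a fixed positive number reduces $v$ and satisfies (2.6). The accepted step lengths are thus bounded away from zero, and (3.8) completes the proof. ∎

## 4. Lower bounds.

We say that a run *has data* $(\sigma,Y,\kappa)$ if Assumptions 3.1 and 3.2 hold, $\|y_*\|_\infty=Y$, and $\sigma_k=\sigma$ and $\|K_k\|\le\kappa$ for every $k$. In this section we fix positive data with $\Psi(\theta)>1$, where $\bar\sigma=\sigma$ in (1.2). This implies $Y>\sigma$.

It is enough to treat the case

$$\theta=\frac{Y-\sigma}{Y+\gamma_v}<\frac12.\tag{4.1}$$

Otherwise $Y\ge2\sigma+\gamma_v$. We then carry out the construction for a multiplier $Y'>\gamma_v$ slightly below $2\sigma+\gamma_v$, for which $\Psi>1$ by continuity. Afterward we add a variable $z'$ with starting value zero, the constraint $z'\ge0$, the objective term $Yz'$, and a unit diagonal entry in each $B_k$. The new variable never moves, and the multiplier norm becomes $Y$.

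**4.1. A family of problems.** For a small angle $\delta>0$, let $u_0=(\cos\delta,\sin\delta)$ and $u_1=(\cos\delta,-\sin\delta)$. With $x=(t,z)\in\mathbb R^2\times\mathbb R$, consider

$$c(x)=z+q(t)-G(\|t\|),\qquad f(x)=Yc(x)+F(t).\tag{4.2}$$

Here $q$ is a quadratic form, $G$ is smooth and even with $G(r)=O(r^4)$, and $F(t)=\frac12\|t\|^2+O(\|t\|^3)$ is smooth. We require that

$$\nabla F(ru_i)=\Phi(r)u_i\quad(i=0,1)$$

for a scalar function $\Phi$, and we set $N(r)=r-\Phi(r)/\Phi'(r)$. The origin satisfies the optimality conditions of Assumption 3.1, with $y_*=Y$ and $H_*=\operatorname{diag}(1,1,0)$.

One admissible choice is the cubic

$$F(t)=\tfrac12\|t\|^2+b_1t_1^3+b_2t_1t_2^2,\qquad b_2=\frac1{2\cos\delta},\quad b_1=\frac{\cos\delta-b_2\sin^2\delta}{3\cos^2\delta}.\tag{4.3}$$

For this choice, $\Phi(r)=r+r^2$ and $N(r)=r^2/(1+2r)$.

All iterates will have $t=ru_i$ with $r\ne0$, and we call $|r|$ the *radius*. Accelerators will stay on one of the two lines, while accepted predictors cross to the other. This lets us prescribe the constraint curvature along the two kinds of step independently.

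We write $X\approx br^2$ if $|X/r^2-b|$ can be made uniformly as small as desired by taking first $\delta$, and then the largest radius, sufficiently small. All other constants are fixed before $\delta$.

**Lemma 4.1.** *Fix $p\in(0,\kappa)$ and $C>0$. Let $x=(ru_i,z)$ with $r\ne0$ small and $|c(x)|\le C|r|$. Let $\zeta\in\mathbb R^2$ be such that $\zeta/r$ is sufficiently close to $-pu_i$. Then there is a matrix $B\succ0$, with eigenvalue bounds independent of $r$ and with $\|K\|\le\kappa$, for which*

(i) *the constraint in (2.1) is active and $y^p=Y$;*

(ii) *the $t$-component of $s$ is $\zeta$;*

(iii) *the $t$-component of $x+s^a$ is $N(r)u_i$.*

*Proof.* Define $s=(\zeta,s_z)$ by $c+\nabla c^Ts=0$. Then $s_z=O(r)$, so $h=s_z\zeta/\|\zeta\|^2$ is bounded. Put

$$\tilde K=\frac{\zeta\zeta^T}{-\Phi(r)u_i^T\zeta}+p(I-u_iu_i^T),\qquad B=\begin{pmatrix}\tilde K^{-1}+hh^T&-h\\-h^T&1\end{pmatrix}.$$

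The matrix $\tilde K$ is close to $pI$, and $K\preceq\tilde K$. This gives the stated bounds.

Since $\tilde K\nabla F=-\zeta$, we have $Bs=(-\nabla F,0)$. Thus $g+Bs=Y\nabla c$, which proves (i) and (ii).

It follows that $H=\operatorname{diag}(\nabla^2F,0)$, so the accelerator performs a Newton step for $F$. Part (iii) follows from $\nabla^2F(ru_i)u_i=\Phi'(r)u_i$. ∎

Write $G(t)$ for $G(\|t\|)$. If $\hat s\in\{s,s^a\}$ has $t$-component $\hat\zeta$, then

$$c(x+\alpha\hat s)=(1-\alpha)c(x)+\alpha^2q(\hat\zeta)-\big[G(t+\alpha\hat\zeta)-G(t)-\alpha\nabla G(t)^T\hat\zeta\big].\tag{4.4}$$

In each use of Lemma 4.1, $\zeta/r+pu_i$ will be $O(\delta)$. Suppose also that $c(x)\approx-\nu r^2$ with $\nu>0$. From now on, let $D=Y\nu$ and $E=(Y-\sigma)\nu$ denote the scaled quantities. Then

$$f\approx(\tfrac12-D)r^2,\quad\phi\approx(\tfrac12-E)r^2,\quad\Delta\ell^f\approx(p-D)r^2,\quad s^TBs\approx pr^2,\quad s^THs\approx p^2r^2.\tag{4.5}$$

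We will use three consequences.

**(a)** The penalty parameter is unchanged if $p>\max\{D,2E\}$. By (3.2), it is also unchanged at every feasible point.

**(b)** Condition (2.4) holds if $p>(Y+\gamma_v)\nu$, and it fails if $p<(Y+\gamma_v)\nu$. By (4.1), $(Y+\gamma_v)\nu>\max\{D,2E\}$.

**(c)** If $0<p-E<p^2$, then $\rho^\phi\approx\rho(E)r^2$, where $\rho(E)=\frac12(1-E/p)^2$. The same holds for $\rho^f$ with $D$ in place of $E$.

**4.2. Linear convergence.** We first show that the threshold in Theorem 3.6(ii) is sharp.

**Theorem 4.2.** *Suppose that $\gamma_\phi\le\min\{\gamma_f,1-\xi\}$ and $\Psi(\theta)>1$. For every $M\ge1$, there are a polynomial problem of degree three, with $n\le4$ and $m\le2$, and a run with data $(\sigma,Y,\kappa)$ in which every cycle fails. For some $C>0$,*

$$e_k\ge\exp(-C(k+1))\quad\text{for all }k.$$

*Proof. Step 1: the constants.* Choose $p<\kappa$ with $2p\theta+\gamma_\phi(1-\theta)^2>1$. The function $\frac12-E-\gamma_\phi\rho(E)$ is positive at $E=0$ and negative at $E=\theta p$. Let $E_*$ be its largest zero between these points.

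With $\tau=E_*/p$, we have $2p\tau=1-\gamma_\phi(1-\tau)^2>\tau(2-\tau)$. Hence $p>1-\tau/2$, which gives $p>\frac12$ and $p-E_*<p^2$.

Choose $\alpha=\xi^j$ with $j\ge1$ so small that $\lambda:=1-\alpha p>0$ and $p(2-\alpha p)>1$. The last inequality is equivalent to $1-\alpha-\lambda^2>0$. Define

$$A_0=p-E-\gamma_\phi\rho(E),\qquad A_1=(\tfrac12-E)\frac{1-\lambda^2}{\alpha}-\gamma_\phi\rho(E).$$

At $E=E_*$ we have $A_0=p-\frac12$ and

$$0<A_1=\gamma_\phi\rho(E_*)\big(p(2-\alpha p)-1\big)<\gamma_\phi A_0\le(1-\xi)A_0.$$

We may therefore fix $E\in(E_*,\theta p)$ such that

$$\tfrac12-E<\gamma_\phi\rho(E),\qquad0<A_1<(1-\xi)A_0.\tag{4.6}$$

Put $\nu=E/(Y-\sigma)$, so that $(Y+\gamma_v)\nu<p$. Choose $\Lambda$ with $(Y-\sigma)(\Lambda\alpha^2-\nu)>1$.

*Step 2: the problem and the matrices.* In (4.2), take $F$ from (4.3) and $G=0$. Let $q$ be the quadratic form with

$$q(u_0)=q(u_1)=\Lambda,\qquad q(\lambda u_1-u_0)=q(\lambda u_0-u_1)=\nu(1-\alpha-\lambda^2).$$

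Consider an anchor with $t=ru_i$, $r>0$, and $c=-\nu r^2$. Apply Lemma 4.1 with $\zeta=r(\lambda u_{1-i}-u_i)/\alpha$. By (4.4), $x+\alpha s$ has exactly the same form as $x$, with $\lambda r$ and $u_{1-i}$ in place of $r$ and $u_i$.

A full accelerator step from radius $r'$ gives radius $N(r')>0$ and

$$0<c=\Lambda(r'-N(r'))^2\le2\Lambda N(r').$$

Lemma 4.1 thus applies at these intermediate points, where we take $\zeta=-pt$. By (a) and (b), $\sigma$ never changes and (2.4) holds at the anchor. In particular, there are no v-pairs.

*Step 3: the line search.* We show that $x+\alpha s$ is the first accepted trial, in either mode. Let $\psi=f-\sigma c=(Y-\sigma)c+F$. Then $\psi\le\phi$, with equality where $c\le0$.

Every trial point $w$ with step length $\alpha'$ satisfies $c(w)\ge(1-\alpha')c(x)$. Also $\rho^\phi\le\rho^f+\sigma v(x)$ and $\rho^f\ge0$. Hence (2.5) implies

$$\psi(w)\le\psi(x)-\alpha'\big(\gamma_f\rho^f+\sigma v(x)\big)\le\psi(x)-\gamma_\phi\alpha'\rho^\phi.$$

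Condition (2.6) gives the same final bound. Any accepted trial must therefore satisfy

$$\psi(w)-\psi(x)+\gamma_\phi\alpha'\rho^\phi\le0.\tag{4.7}$$

The $M+1$ full accelerator points are feasible and have $\psi>0$. By (4.6), $\psi(x)-\gamma_\phi\rho^\phi<0$, so all of them are rejected.

For $\alpha'\in[\alpha,1]$, (4.4) and the choice of $\Lambda$ give $\psi(x+\alpha's^a)>r^2>\psi(x)$. These trials are rejected too.

Along $s$, (4.4) shows that the left side of (4.7) is $\approx\alpha'\ell(\alpha')r^2$, where $\ell$ is the affine function

$$\ell(\alpha')=-A_0+\alpha'\Big(\tfrac12p^2+\frac{E(1-\alpha-\lambda^2)}{\alpha^2}\Big).$$

It satisfies $\ell(0)=-A_0$ and $\ell(\alpha)=-A_1$. For $\alpha'\ge\alpha/\xi$, (4.6) gives

$$\ell(\alpha')\ge-A_0+(A_0-A_1)/\xi>0,$$

so these trials are rejected as well.

At $\alpha'=\alpha$, (4.7) holds, and the trial point has $c=-\nu\lambda^2r^2$. It therefore satisfies (2.6) and reduces $v$, so it is accepted.

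*Step 4: the rate.* Start at an anchor of the stated form with small radius $r_0$. By induction, the $j$th anchor has radius $\lambda^jr_0$, and the iterates converge to the origin. Since $N(r)/2\ge(r/2)^2$, every iterate of the $j$th cycle has radius at least $(\lambda^jr_0/2)^{2^{M+1}}$. The bound follows. ∎

Under the same condition on $\gamma_\phi$, neither constant in Theorem 3.6(i) can be improved. Every $\sigma<Y$ gives $\Psi(\theta)>1$ for large $\kappa$. Every $\kappa>1-\gamma_\phi/4$ gives $\Psi(\theta)>1$ when $Y\ge2\sigma+\gamma_v$.

**4.3. Sublinear convergence.** When $\kappa>2$, a full predictor step can increase the error while reducing $f$. The method can then undo nearly all the progress of a Newton step.

**Theorem 4.3.** *Suppose that $\Psi(\theta)>1$, $\kappa\ge2+\gamma_f$, and $Y\ge\gamma_v$. Let $M\ge1$.*

(i) *There are a polynomial problem of degree four, a run with data $(\sigma,Y,\kappa)$, and $C>0$ such that*

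$$e_k\ge\exp\big(-C\sqrt{k+1}\,\big)\quad\text{for all }k.$$

(ii) *For every positive sequence $\omega_k\to0$, there are a $C^\infty$ problem and a run with data $(\sigma,Y,\kappa)$ such that $e_k\ge\omega_k$ for infinitely many $k$.*

*In both cases $n\le4$ and $m\le2$, and the method never leaves filter mode.*

*Proof. Step 1: the constants.* Choose $p$ slightly below $\kappa$ and $\nu$ slightly below $p/(Y+\gamma_v)$, and set $\lambda=p-1>1$. We can arrange that

$$\tfrac12-E<\gamma_\phi\rho(E),\qquad D>1,\qquad(D-\tfrac12)(\lambda^2-1)>\gamma_f.\tag{4.8}$$

Indeed, in the limiting case $p=\kappa=(Y+\gamma_v)\nu$, the first inequality is $\Psi(\theta)>1$. The others then follow from $D\ge\kappa/2$ and $\lambda^2-1=\kappa(\kappa-2)>2\gamma_f$.

By (b), we can also fix $p'$ with

$$\max\{D,2E\}<p'<(Y+\gamma_v)\nu.$$

Set $\vartheta=\beta/2$, and let $q$ be the quadratic form with

$$q(u_0)=q(u_1)=0,\qquad q(u_0+\lambda u_1)=q(u_1+\lambda u_0)=-\nu\lambda^2.$$

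We will choose $F$ and $G$ so that, as $r\to0$ with $r\ne0$,

$$0<|N(r)|\le2r^2,\qquad G(N(r))-G(r)-G'(r)(N(r)-r)=(\nu+o(1))N(r)^2.\tag{4.9}$$

*Step 2: two kinds of cycle.* Call a point *regular* if $t=ru_i\ne0$ and $c\approx-\nu r^2$. By (4.4) and (4.9), a full accelerator step leads from a regular point to a regular point of radius $|N(r)|$. A full predictor step with $\zeta=-r(u_i+\lambda u_{1-i})$ leads to a regular point of radius $\lambda|r|$. In both cases the new value of $c$ is independent of the old one, so errors do not accumulate.

In a *turn*, we apply Lemma 4.1 at the anchor with $p'$ and $\zeta=-p't$. By (a) and (b), $\sigma$ is unchanged and (2.4) fails. The first accelerator point has much smaller violation than the anchor. It is thus accepted as a v-pair, provided that it is acceptable to the filter. The anchor then enters the filter.

In an *outward cycle*, we apply Lemma 4.1 with $p$. We take $\zeta=-r(u_i+\lambda u_{1-i})$ at the anchor and $\zeta=-pt$ at the intermediate points. Then $\sigma$ is unchanged and (2.4) holds.

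At each full accelerator point, $f$ and $v$ are $O(r^4)$. By (4.5) and (4.8), the right sides of (2.5) and (2.6) with $\alpha=1$ are below a fixed negative multiple of $r^2$. All these points are therefore rejected, as is the repeated trial $x+s^a$.

The next trial is $x+s$. It satisfies

$$f(x)-f(x+s)\approx(D-\tfrac12)(\lambda^2-1)r^2,\qquad\rho^f\approx\rho(D)r^2\le\tfrac12r^2.$$

By (4.8), it is accepted as an o-pair, provided that it is acceptable to the filter.

*Step 3: the run.* Begin with a turn at a regular point of small radius $\varrho_0$. Suppose that turn $j$ took place at radius $\varrho_j$ and iteration $k_j$. The next anchor has radius at most $\vartheta\varrho_j$. Perform outward cycles for as long as the resulting radius is at most $\vartheta\varrho_j$, and then perform turn $j+1$. This gives

$$\vartheta\varrho_j/\lambda<\varrho_{j+1}\le\vartheta\varrho_j.\tag{4.10}$$

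Only turns create filter entries. All points after turn $j$ are regular with radius at most $\vartheta\varrho_j$. They therefore satisfy the first inequality of (2.7) for the entries of turns $0,\dots,j$. Thus both provisos in Step 2 hold, and the whole sequence converges to the origin.

Let $n_j$ be the number of outward cycles between turns $j$ and $j+1$. Then

$$k_{j+1}-k_j\ge n_j+1,\qquad\lambda^{n_j}>\frac{\vartheta\varrho_j}{\lambda\,|N(\pm\varrho_j)|},\tag{4.11}$$

where the sign is that of $r$ at turn $j$.

*Step 4: proof of (i).* Take $F$ from (4.3) and $G(r)=\nu r^4/3$. The second expression in (4.9) equals $\nu r^4+O(r^5)$, so (4.9) holds.

Since $\varrho_j\le2^{-j}\varrho_0$, (4.11) gives $\lambda^{n_j}\ge2^j$ for small $\varrho_0$. Hence $k_j\ge c_3j^2$ for some $c_3>0$. For $k_j\le k<k_{j+1}$, the radius is at least $(\varrho_j/2)^{2^{M+2}}$. By (4.10), $\varrho_j\ge(\vartheta/\lambda)^j\varrho_0$. These three estimates prove (i).

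*Step 5: proof of (ii).* Replacing $\omega_k$ by $\sup_{l\ge k}\omega_l$, we may assume that it is nonincreasing. For $r>0$, let

$$k(r)=\min\{k:\omega_k\le\vartheta r/\lambda\},\qquad b(r)=\vartheta\lambda^{-k(r)-1}.$$

The function $b$ is positive and nondecreasing. Let $\varsigma(u)=\exp(-1/u)$ for $u>0$ and $\varsigma(u)=0$ otherwise. Define

$$N(r)=r\sum_{l\ge1}2^{-l}\min\{b(2^{-l}),4^{-l}\}\,\varsigma(r^2-4^{-l}).$$

Every derivative of $\varsigma$ is bounded, so $N$ is smooth. It is odd, and all its derivatives vanish at zero. For $r>0$, the ratio $N(r)/r$ is nondecreasing and

$$0<N(r)\le r\min\{b(r),r^2\}.$$

Near zero, set

$$\Phi(r)=r\exp\int_0^r\frac{N(u)}{u(u-N(u))}\,du,\qquad F(t)=\int_0^{\|t\|}\Phi(u)\,du,\qquad G(r)=\nu r\int_0^r\frac{N(u)^2}{u^2}\,du.$$

A smooth even function of $r$ is a smooth function of $r^2$ [14]. Hence $F$ and $G(\|t\|)$ are smooth near the origin, and we extend them smoothly to $\mathbb R^2$. They have the form required in section 4.1, and $r-\Phi/\Phi'=N$.

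We have $rG'-G=\nu N^2$. For $r>0$, monotonicity of $N(r)/r$ gives $0\le G\le\nu N^2$ and $0\le G'\le2\nu N^2/r$. The second expression in (4.9) is therefore

$$\nu N(r)^2+G(N(r))-N(r)G'(r)=(\nu+o(1))N(r)^2.$$

By symmetry, (4.9) holds for both signs of $r$.

Finally, (4.11) gives $k_{j+1}\ge n_j\ge k(\varrho_j)$. By (4.10),

$$\omega_{k_{j+1}}\le\vartheta\varrho_j/\lambda<\varrho_{j+1}\le e_{k_{j+1}}\quad\text{for every }j.\qquad∎$$

## 5. Examples with standard matrices.

We now use the values of [6, Table 1]. In particular,

$$\sigma_0=10,\quad\gamma_f=\gamma_\phi=10^{-4},\quad\gamma_v=10^{-3},\quad\beta=0.99,\quad\xi=\tfrac12.$$

In both examples $x=(z,r)\in\mathbb R^2$ and $x_*=(1,0)$. Values of $f$, $\phi$, and the model quantities are stated up to $o(r^2)$. They follow from Lemma 3.2.

**5.1. The exact Hessian.** The first problem is a scaled inequality version of Powell's example of the Maratos effect [10], with a particular multiplier.

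**Proposition 5.1.** *Let $c(x)=\|x\|^2-1$ and $f(x)=50\|x-x_*\|^2+59.999\,c(x)$. Take either $B_k=H_*$ or $B_k=H(x_k,y_k)$, where $y_0=y_*$ and $y_k$ is the latest accelerator multiplier. For every $M\ge1$, there are starting points arbitrarily near $x_*$ from which $x_k\to x_*$ and every cycle fails. Along these runs $\sigma_k\equiv10<Y$, and the ratio of the errors of successive anchors tends to $1/2$.*

*Proof.* Here $Y=59.999$, $H_*=100I$, and $B_k=H_*+o(1)$. Thus $Q=P=R=100r^2$. Let $I_0=[1-10^{-6},1+10^{-6}]$, and consider an anchor with $c=-ur^2$ and $u\in I_0$. Then

$$\phi/r^2=50-49.999u\in[0.95,1.05]\cdot10^{-3},\qquad\gamma_\phi\rho^\phi/r^2\in[1.25,1.251]\cdot10^{-3}.$$

Also $f/r^2$ is close to $-10$, $\Delta\ell^f/r^2$ is close to $40$, and

$$\Delta\ell^\phi-\tfrac12s^TBs=(50-49.999u)r^2>0.$$

Hence (2.2), (2.3), and (2.4) hold.

A full step $\hat s$ gives $c=\|\hat s\|^2>0$. The resulting point is not $x_*$, does not change $\sigma$, and has $\phi=f>0$. It is rejected, because the right sides of (2.5) and (2.6) are negative for $\alpha=1$.

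A half step in either direction gives

$$r_+=(\tfrac12+o(1))r,\qquad u_+=2u-1+o(1).$$

It increases $f$ and decreases $v$. It satisfies (2.6), since the new value of $\phi$ is below $0.28\cdot10^{-3}r^2$ and the right side exceeds $0.32\cdot10^{-3}r^2$.

As long as $u\in I_0$, the method therefore alternates between a b-pair along $s$ and a penalty-mode step along $s^a$. The latter restores filter mode by (2.7). The sequence of operations is fixed, so the anchors depend continuously on the starting point.

Fix a small $r_0$, and let the initial value of $u$ range over $I_0$. Suppose that, on a compact subinterval, the values of $u$ at anchors $0,\dots,j$ lie in $I_0$ and the last of them covers $I_0$. By the formula for $u_+$, the next value lies below $I_0$ at some point and above it at another. It thus maps a smaller compact subinterval onto $I_0$. Any point in the intersection of these nested intervals gives the required run. ∎

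**5.2. A repelling solution.** The starting points above are special. The outward motion of section 4.3, however, occurs from an open set, even for a convex problem.

**Proposition 5.2.** *Let $f(x)=3(1-z)$, $c(x)=0.015(1-\|x\|^2)$, and $B_k=I$. For every $M\ge1$, there is $\bar r>0$ with the following property. From any starting point with*

$$z>0,\qquad0<|r|<\bar r,\qquad2.2r^2<\|x\|^2-1<3r^2,$$

*every cycle fails and multiplies $|r|$ by a factor in $[1.9,2.1]$, until an anchor has $|r|\ge\bar r$.*

*Proof.* Here $Y=100$, $H_*=3I$, $Q=3r^2$, and $P=9r^2$. At an anchor with $\|x\|^2-1=ur^2$ and $u\in[2.2,3]$, we have $D=1.5ur^2$ and $E=1.35ur^2$ in the notation of section 3. Hence (2.2), (2.3), and (2.4) hold, and

$$-3r^2\le f\le-1.8r^2,\qquad\phi\le-1.47r^2.$$

The first accelerator point has $f=-1.5r^2$ and $\phi\ge-1.35r^2$. The later ones have $\phi\ge f=o(r^2)$. All are infeasible, so the method does not stop, and all are rejected. Any increase of $\sigma$ at these points is undone when the anchor is restored.

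The full predictor gives $r_+=(-2+o(1))r$, $u_+=\frac94+o(1)$, and $f=-7.5r^2$. It is accepted as an o-pair. The filter stays empty, and the argument repeats. ∎

## 6. Conclusions and discussion.

The hypothesis $\bar\sigma>Y$ of [6, Theorem 4.7] can be weakened to $\bar\sigma\ge Y$ with no loss in the rate of the primal iterates. With the published constants, it cannot be weakened further unless $\kappa$ is restricted. Once $\kappa$ is taken into account, $\Psi(\theta)=1$ is the boundary for guaranteed R-superlinear convergence. When $\Psi(\theta)>1$ and $Y\ge\gamma_v$, a linear rate is guaranteed for $\kappa<2$, while no rate is guaranteed for $\kappa\ge2+\gamma_f$.

Theorems 4.2 and 4.3 and Proposition 5.1 each contradict [6, Lemma 4.2]. The proof of that lemma infers that the predictor at $x_*$ is nonzero because $x_*$ does not minimize $\phi$. But the predictor in question solves (2.1), which does not involve $\sigma$ and has the solution zero at every KKT point. Theorem 4.7 of [6] is not contradicted, since it assumes $\bar\sigma>Y$ explicitly.

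Theorem 3.6 also gives a simple remedy. The matrices of [6, section 5.1] dominate the Hessian of the Lagrangian, so one may take $\kappa=1$ when the multiplier estimates converge. Multiplying these matrices by any constant larger than $(1-\gamma_\phi/4)^{-1}$ then gives Q-superlinear convergence under Assumptions 3.1 and 3.2, whatever the value of $\bar\sigma$. This scaling preserves the conditions on $B_k$ used in the global analysis of [5, 6].

Our lower bounds are worst-case statements and do not show that slow convergence is typical. We have not settled the boundary case $\Psi(\theta)=1$, or whether a linear rate is guaranteed for $2\le\kappa<2+\gamma_f$. Finally, Theorem 4.3(ii) concerns the current iterate. For the best iterate found so far, Theorem 4.3(i) shows that $\Omega(\log^2(1/\epsilon))$ iterations can be needed to reach accuracy $\epsilon$, and we do not claim that this is the worst case.

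## REFERENCES

[1] A. S. Berahas, R. Bollapragada, and J. Shi, *Modified Line Search Sequential Quadratic Methods for Equality-Constrained Optimization with Unified Global and Local Convergence Guarantees*, preprint, arXiv:2406.11144, 2024.

[2] R. M. Chamberlain, M. J. D. Powell, C. Lemaréchal, and H. C. Pedersen, *The watchdog technique for forcing convergence in algorithms for constrained optimization*, Math. Programming Stud., 16 (1982), pp. 1–17.

[3] A. R. Conn, N. I. M. Gould, and Ph. L. Toint, *Trust-Region Methods*, SIAM, Philadelphia, 2000.

[4] R. Fletcher and S. Leyffer, *Nonlinear programming without a penalty function*, Math. Program., 91 (2002), pp. 239–269.

[5] N. I. M. Gould, Y. Loh, and D. P. Robinson, *A filter method with unified step computation for nonlinear optimization*, SIAM J. Optim., 24 (2014), pp. 175–209.

[6] N. I. M. Gould, Y. Loh, and D. P. Robinson, *A nonmonotone filter SQP method: Local convergence and numerical results*, SIAM J. Optim., 25 (2015), pp. 1885–1911.

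[7] N. I. M. Gould and D. P. Robinson, *A second derivative SQP method: Local convergence and practical issues*, SIAM J. Optim., 20 (2010), pp. 2049–2079.

[8] N. Maratos, *Exact Penalty Function Algorithms for Finite-Dimensional and Control Optimization Problems*, Ph.D. thesis, University of London, 1978.

[9] J. L. Morales, J. Nocedal, and Y. Wu, *A sequential quadratic programming algorithm with an additional equality constrained phase*, IMA J. Numer. Anal., 32 (2012), pp. 553–579.

[10] M. J. D. Powell, *Convergence properties of algorithms for nonlinear optimization*, SIAM Rev., 28 (1986), pp. 487–500.

[11] C. Shen, S. Leyffer, and R. Fletcher, *A nonmonotone filter method for nonlinear optimization*, Comput. Optim. Appl., 52 (2012), pp. 583–607.

[12] S. Ulbrich, *On the superlinear local convergence of a filter-SQP method*, Math. Program., 100 (2004), pp. 217–245.

[13] A. Wächter and L. T. Biegler, *Line search filter methods for nonlinear programming: Local convergence*, SIAM J. Optim., 16 (2005), pp. 32–48.

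[14] H. Whitney, *Differentiable even functions*, Duke Math. J., 10 (1943), pp. 159–160.
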